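# Exact Rates for Constrained Hardy Space Approximation by Rational Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $\|f-\phi\|_{L^p(K)}$ over all $f\in H^\infty(\mathbb D)$ with $|f|\le g$, where $K$ consists of $N$ disjoint arcs of the unit circle. We ask how closely a feasible rational function of degree $n$ can approach the minimum $\tau^*>0$. If $\phi$ and $g$ are real analytic, $p=\infty$ and $|\phi|+\tau^*<g$ on $K$, the gap has exact order $\sqrt n\,\exp(-\pi\sqrt{n/N})$. For $1<p<\infty$ and real analytic data we impose an analogous nondegeneracy condition on the solution, which we verify for explicit data for every $K$ and $p$. The exact order is then $\sqrt n\,\exp(-2\pi\sqrt{n/(3N)})$, independently of $p$. For $p=\infty$, a root-exponential lower bound persists when $\phi$ is merely continuous.

## 1 Introduction

Let $\mathbb D$ be the unit disk and $H^p(\mathbb D)$ its Hardy spaces [3]. Throughout, $K\ne\partial\mathbb D$ is a union of $N\ge1$ disjoint closed arcs of positive length, and $J=\partial\mathbb D\setminus K$. We call the $2N$ points of $\partial K$ the *band edges*. The function $g>0$ is real analytic on $\partial\mathbb D$, and $\phi\in C(K)$ satisfies $|\phi|\le g$. For $1<p\le\infty$ we study the problem

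$$
\begin{array}{ll}\text{minimize}&\|f-\phi\|_{L^p(K)}\\ \text{subject to}&f\in H^\infty(\mathbb D),\quad |f|\le g\ \text{ on }\partial\mathbb D,\end{array}\tag{OPT$_p$}
$$

and we always assume that its minimum $\tau^*$ is positive.

Schneck [9] proved that the solution $f^*$ is unique and that $|f^*|=g$ on $J$. He showed that $f^*$ can be discontinuous, and that $\tau^*$ is nevertheless the infimum over feasible polynomials [9, Example 8, Theorems 10 and 11, Corollary 16]. Convergence of discretizations is treated in [10]. Versions with a constraint on $J$ only were studied by Baratchart, Leblond and Partington [1] for $p=\infty$, and by Baratchart, Leblond and Seyfert [2], who prove convergence of polynomial solutions for $p=2$. These convergence theorems are qualitative.

In filter design, $\tau^*$ is the smallest error permitted by causality and the gain bound $g$. A stable filter of order $n$ has a rational transfer function of degree at most $n$. The price of finite order is therefore $\tau_n-\tau^*$, where

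$$
\tau_n=\inf\{\|f-\phi\|_{L^p(K)}:\ f\text{ feasible for (OPT}_p)\text{ and rational of degree}\le n\}.
$$

Our objective is to determine this price up to constant factors. For *regular* data (Definition 1) we prove

$$
\tau_n-\tau^*\asymp
\begin{cases}
\sqrt n\,\exp\big(-\pi\sqrt{n/N}\big),&p=\infty,\\[1mm]
\sqrt n\,\exp\big(-\tfrac{2\pi}{\sqrt3}\sqrt{n/N}\big),&1<p<\infty.
\end{cases}\tag{1}
$$

The lower bounds hold for every placement of the poles. The exponents depend on the data only through the number of bands.

For $p=\infty$, regularity means that $\phi$ is real analytic and $|\phi|+\tau^*<g$ on $K$. The inequality is automatic if $g>2\|\phi\|_{L^\infty(K)}$ on $K$, as in [9, Example 8]. For $p<\infty$, it is replaced by a condition on $f^*$ and its Lagrange multiplier.

The closest quantitative results that we know concern unconstrained approximation of a given function. Following Newman's work on $|x|$ [8], Vyacheslavov [11] showed that the best rational approximation of $\operatorname{sign}x$ in $L^q[-1,1]$, $1\le q<\infty$, has order $n^{1/(2q)}e^{-\pi\sqrt{n/q}}$. He treated piecewise analytic functions in [12]. These theorems do not yield (1). The solution $f^*$ is known only implicitly, and it oscillates at the band edges. Moreover, for $p<\infty$ the objective penalizes errors linearly on one side of an edge and quadratically on the other. This asymmetry produces the constant $2\pi/\sqrt3$.

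In Section 2 we describe $f^*$ near the band edges and give examples of regular data. Section 3 contains the lower bounds, including one for continuous $\phi$. In Section 4 we construct feasible rational functions that attain the rates (1). Section 5 contains concluding remarks.

## 2 Regular Data and the Band Edges

We write $E=f^*-\phi$. Integrals over subsets of $\partial\mathbb D$ are taken with respect to arc length. The letters $c,C$ denote positive constants depending only on the data, and $X\asymp Y$ means $cY\le X\le CY$.

The Hahn–Banach argument in [9, proof of Theorem 2, (4) and (5)] gives a nonzero $l\in H^1(\mathbb D)$ with $l(0)=0$ such that $f^*$ maximizes $\operatorname{Re}\int ul$ over

$$
\{u\in L^\infty(\partial\mathbb D):|u|\le g,\ \|u-\phi\|_{L^p(K)}\le\tau^*\}.
$$

We call any such $l$ a *multiplier*. Since $l\neq0$ a.e.,

$$
|f^*|=g,\qquad f^*l>0\qquad\text{a.e. on }J.\tag{2}
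$$

Suppose that $|f^*|\le g-c$ on $K$. By convexity, the constraint $|u|\le g$ may then be dropped on $K$. The equality case of Hölder's inequality gives, a.e. on $K$,

$$
|E|=\tau^*,\quad El>0\quad(p=\infty),\qquad\qquad l=|E|^{p-2}\overline E\quad(p<\infty).\tag{3}
$$

For $p<\infty$ we have multiplied $l$ by a positive constant, and (3) determines $l$.

**Definition 1.** The data are *regular* if $\phi$ extends holomorphically to a neighborhood of $K$ and the following holds.

- If $p=\infty$, then $|\phi|+\tau^*<g$ on $K$.
- If $p<\infty$, then $c\le|E|\le g-|\phi|-c$ a.e. on $K$ for some $c>0$. Moreover, the function $|El|^{1/p}$, which equals $|E|$ on $K$, satisfies the same two inequalities a.e. on a neighborhood of $K$ in $\partial\mathbb D$.

For $p=\infty$ we have $\tau^*\le\|\phi\|_{L^\infty(K)}$, because $0$ is feasible. This gives the sufficient condition stated in the introduction.

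Near $\zeta\in\partial\mathbb D$ we use the coordinate

$$
t=t_\zeta=i\,\frac{\zeta-z}{\zeta+z},
$$

which maps $\mathbb D$ onto the upper half-plane. We put $u^\sharp(t)=\overline{u(\bar t)}$. At a band edge we may assume that $K$ corresponds locally to $t\ge0$; otherwise we replace each function $u(t)$ by $\overline{u(-\bar t)}$. The values of $g$ and $\phi$ at the edge are denoted by $g_0$ and $\phi_0$. Finally,

$$
\Sigma(\theta_1,\theta_2)=\{se^{i\theta}:0<s<s_0,\ \theta_1<\theta<\theta_2\}
$$

is a sector on the Riemann surface of the logarithm. We decrease its radius $s_0$ when necessary.

The main result of this section is the following description of $f^*$.

**Theorem 2.** *For regular data there is $\kappa\in(0,1)$ such that the following statements hold.*

(a) *$f^*$ continues analytically across $\partial\mathbb D\setminus\partial K$.*

(b) *Some multiplier satisfies $|l|\asymp1$ a.e. near $\partial K$. If $p<\infty$, it is bounded on $\partial\mathbb D$.*

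(c) *At each band edge there is $a_0\in\mathbb C$ such that $1/(f^*-a_0)$ continues to a bounded holomorphic function on $\Sigma(-\pi-\kappa,3\pi)$.*

(d) *If $p<\infty$, then at each band edge $f^*$ is bounded and holomorphic on $\Sigma(-\pi-\kappa,\pi)$, and $|f^*|\le g_0-c$ on the ray $\theta=-\pi$.*

We need a known local form of the theorem on positive $H^{1/2}$ functions [5, 7], and include its short proof. Let $\Delta^+=\{|t|<s_0,\ \operatorname{Im}t>0\}$ and $I=(-s_0,s_0)$. Hardy spaces on $\Delta^+$ are defined by harmonic majorants.

**Lemma 3.** *Let $u\in H^\infty(\Delta^+)$ and $l\in H^1(\Delta^+)$ be nonzero, with $|\arg(ul)|\le\gamma<\pi/2$ a.e. on $I$. Let $h$ be holomorphic in the upper half-plane, with $\operatorname{Im}h$ the Poisson integral of $\mathbf 1_I\arg(ul)$. Then $Q=ule^{-h}$ and the inner factors of $u$ and $l$ continue analytically across $I$, and $Q\ge0$ on $I$.*

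*Proof.* The functions $e^{\pm h}$ are outer and belong to $H^1$. Hence $Q=BO^2$ with $B$ inner and $O\in H^1$ outer. On $I$ we have $Q\ge0$, that is, $BO=\overline O$. The $H^1$ functions $O+BO$ and $i(O-BO)$ are therefore real on $I$ and continue by reflection. So $Q$ and $B$ continue as well, and the inner factors of $u$ and $l$ divide $B$. □

In this situation, $\log|u|$ and $\log|l|$ are, near $I$, the Poisson integrals of their boundary values plus harmonic functions vanishing on $I$. We use two consequences. First, upper and lower bounds for $|u|$, $|l|$ and $|ul|$ on $I$ remain valid in $\Delta^+$, up to $o(1)$, as $t\to0$. Second, if $|u|$ is positive and real analytic on $I$, then $u$ continues across $I$.

*Proof of Theorem 2.* On $J$, statement (a) follows from (2) and Lemma 3 with $u=f^*$. In the interior of $K$ we take $u=E$. There $El$ is real analytic by the lemma, and $|E|$ equals $\tau^*$ or $(El)^{1/p}\ge c$. This proves (a). Now fix a band edge.

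*The case $p=\infty$.* For small real $t$, the closed disk with center $\phi$ and radius $\tau^*$ lies in $\{|w|<g\}$. Put

$$
\beta=g^2+|\phi|^2-\tau^{*2}>2g|\phi|,\qquad a=\frac{2g^2\phi}{\beta+\sqrt{\beta^2-4g^2|\phi|^2}}.
$$

The points $a$ and $g^2/\bar a$ are symmetric with respect to both circles $|w|=g$ and $|w-\phi|=\tau^*$, and $a$ lies inside both. The function $a(t)$ is real analytic, and we extend it holomorphically. Set $a_0=a(0)$ and

$$
M_t(w)=\frac{g\,(w-a)}{g^2-a^\sharp w}.\tag{4}
$$

For real $t$, the map $M_t$ sends the two circles to circles centered at $0$, of radii $1$ and $r(t)\in(0,1)$, where $r$ is real analytic. Since $|a_0|<g_0$, the function $F(t)=M_t(f^*(t))$ is bounded and holomorphic in $\Delta^+$. Its modulus is $1$ for $t<0$ and $r$ for $t>0$.

The outer normal to either circle at $w$ has the direction of $M_t(w)/M_t'(w)$. Thus (2) and (3) give

$$
Q:=l\,\frac{(f^*-a)(g^2-a^\sharp f^*)}{g^2-aa^\sharp}\ge0,\qquad Q\asymp|l|\qquad\text{a.e. on }I.\tag{5}
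$$

The function $Q$ is the product of $F$ and an $H^1$ function. By Lemma 3, both $Q$ and the inner factor of $F$ continue across $I$.

In particular, $Q$ vanishes at the edge $\zeta$ to some even order $2k_\zeta\ge0$. We multiply $l$ by

$$
\prod_{\zeta\in\partial K}\Big(\frac{-\zeta z}{(z-\zeta)^2}\Big)^{k_\zeta},\tag{6}
$$

which equals $\prod|z-\zeta|^{-2k_\zeta}$ on $\partial\mathbb D$. The new function lies in the Smirnov class, is integrable and vanishes at $0$. It still satisfies (2) and (3), so it is a multiplier. This proves (b).

The function $F_0=\exp\big((1+\frac i\pi\log t)\log r(t)\big)$ has the same modulus as $F$ on $I$, and $|F_0|\asymp1$ on every sector of finite opening. Hence $F/F_0$ continues analytically across $I$ and has modulus one there. It follows that $F$ continues to every such sector, with $|F|\asymp1$. Now (c) follows from $a-a_0=O(t)$ and

$$
\frac1{f^*-a}=\frac{g+a^\sharp F}{(g^2-aa^\sharp)F}.
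$$

*The case $p<\infty$.* Put $G=El$ and $a_0=\phi_0$. We have $G>0$ for $t>0$, and $G=f^*l\,(1-\phi/f^*)$ for $t<0$. Since $|\phi_0|<g_0$, Lemma 3 applies with $u=E$ and gives $|E|\asymp1$ on $\Sigma(0,\pi)$. On that sector we also have $|f^*|\le g_0+o(1)$. The continuation across $J$ is given by

$$
f^*(se^{i(2\pi-\theta)})=g(se^{-i\theta})^2\Big/\,\overline{f^*(se^{i\theta})}.\tag{7}
$$

Hence $1/(f^*-a_0)$ is bounded on $\Sigma(0,2\pi)$. By Cauchy's estimates there is $\kappa>0$ such that

$$
|f^*|\asymp1,\qquad|E|\asymp1,\qquad|t\,f^{*\prime}(t)|\le C\qquad\text{on }\Sigma(\pi-\kappa,\pi+\kappa).\tag{8}
$$

So far we have used the inequalities of Definition 1 only on $K$.

By regularity and Lemma 3, $|G|\asymp1$ on $\Sigma(0,\pi)$. The function $f^*l$ is real on $J$ and continues across it by reflection. These two facts and (3) give (b). Together with (8), they also show that $G$ continues to $\Sigma(0,\pi+\kappa)$ with $|G|\asymp1$. Thus

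$$
Y=G^{2/p}/E
$$

is holomorphic there, with $|Y|\asymp1$. For $t>0$ we have $Y=\overline E$, so the continuation across $K$ is

$$
f^*=\phi+Y^\sharp\qquad\text{on }\Sigma(-\pi-\kappa,0).
$$

On $I$ we have $|E|\ge|G|^{1/p}$, and hence $|Y|\le|G|^{1/p}\le g-|\phi|-c$. Therefore $|f^*|\le g_0-c/2$ for $-\pi\le\theta\le0$ and small $|t|$. This proves (d).

Finally, we may now use (7) for $-\pi<\theta<\pi$, which shows that $1/(f^*-a_0)$ is bounded on $\Sigma(\pi,3\pi)$. Together with $|Y|\asymp1$, this proves (c). □

Regular data exist for every $K$ and every $p\in(1,\infty)$.

**Example 4.** *Let $1<p<\infty$ and $\phi=P/z$, where $P$ is a polynomial that vanishes on $\partial K$ and satisfies $P(0)\ne0$. Let $g\equiv M$. If $M$ is sufficiently large, the data are regular.*

*Proof.* We have $\tau^*>0$, since $zf^*=P$ is impossible. Let $m=\max_{\partial\mathbb D}|\phi|$ and $M\ge4m$. Until the last paragraph of the proof, $C$ is independent of $M$.

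Let $l$ be a multiplier. We apply the Lagrange rule to the constraint $\|u-\phi\|_{L^p(K)}^p\le\tau^{*p}$, which $u=\phi$ satisfies strictly. Maximizing pointwise, we obtain

$$
l=\mu\,\mathbf 1_K|E|^{p-2}\overline E+\lambda\overline{f^*}.
$$

Here $\mu\ge0$ is a constant, and the function $\lambda\ge0$ vanishes where $|f^*|<M$. Since $0$ is feasible, $|E|\le2m$ on a set $K'\subset K$ with $|K'|\ge|K|/2$. There $\lambda=0$. Hence $\mu>0$, and we normalize $\mu=1$.

The function $G=El=(zf^*-P)\,l/z$ belongs to $H^1(\mathbb D)$. On the circle,

$$
G=\mathbf 1_K|E|^p+\lambda(M^2-\phi\overline{f^*}),\qquad|\arg G|\le\arcsin\frac{|\phi|}M\le\min\{1,\ C\operatorname{dist}(\cdot,\partial K)\}.
$$

Let $X=\{z\in K:|f^*|=M\}$. Since $G$ has positive real part,

$$
\log|G|=c_0+h_J+h_X,
$$

where $c_0\in\mathbb R$, and $-h_J$ and $-h_X$ are the conjugate functions of $\mathbf 1_J\arg G$ and $\mathbf 1_X\arg G$. The bound for $\arg G$ gives $|h_J|\le C$ on $K$ and $\|h_X\|_2^2\le|X|$. Averaging over $K'$ shows that $c_0\le C$.

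On $X$ we have $|G|\ge(M-m)^p$, and thus $h_X\ge2$ if $M$ is large. This forces $|X|=0$. Consequently $|E|^p=e^{c_0+h_J}$ on $K$. This function is bounded away from zero, and it is bounded above independently of $M$. So the required inequalities hold on $K$ for large $M$.

We may therefore use (8). Near an edge, $\arg G$ equals $0$ for $t>0$ and $\arg(1-\phi/f^*)$ for $t<0$. Since $\phi=O(t)$, it is Lipschitz continuous. Hence $\log|G|$ is continuous near the edge, and the inequalities extend to a neighborhood of $K$. □

## 3 Lower Bounds

To treat all $p$ together, we put

$$
q=\begin{cases}1,&p=\infty,\\2,&p<\infty,\end{cases}\qquad A=\frac{N}{2\pi^2}\Big(1+\frac1q\Big).
$$

From now on $L$ is a large parameter and $\delta=e^{-L}$. Constants do not depend on $L$, $n$ or $f$.

**Theorem 5.** *Let the data be regular. If $f$ is a feasible rational function of degree $n$ with $\|f-\phi\|_{L^p(K)}\le\tau^*+\delta L$, then*

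$$
n\ge AL^2-CL.
$$

**Theorem 6.** *Let $p=\infty$, let $g$ be real analytic, and let $\phi$ be continuous with $|\phi|+\tau^*<g$ on $K$. Then*

$$
\tau_n-\tau^*\ge\exp\big(-(\pi+o(1))\sqrt{2n/N}\big)\qquad\text{as }n\to\infty.
$$

We first show that a nearly optimal function nearly satisfies the boundary conditions of $f^*$. For feasible $f$, let

$$
D(f)=\int_J\frac{|l|}{2g}\big(g^2-|f|^2+|f-f^*|^2\big)\ \ge0.
$$

**Lemma 7.** *If $p=\infty$ and $|\phi|+\tau^*<g$ on $K$, then*

$$
D(f)=\int_K\frac{|l|}{2\tau^*}\big(|f-\phi|^2-\tau^{*2}-|f-f^*|^2\big).\tag{9}
$$

*If $p<\infty$ and the data are regular, then*

$$
\|f-\phi\|_{L^p(K)}^p-\tau^{*p}\asymp D(f)+\int_K|f-f^*|^2.\tag{10}
$$

*Proof.* By (2), $D(f)=\operatorname{Re}\int_Jl(f^*-f)$. Since $l(0)=0$, this equals $\operatorname{Re}\int_Kl(f-f^*)$. Now (9) follows from (3). For $p<\infty$, formula (3) gives

$$
|f-\phi|^p-|E|^p-p\operatorname{Re}\big(l(f-f^*)\big)\asymp|f-f^*|^2\qquad\text{on }K.
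$$

Indeed, $|E|\asymp1$ and $|f|\le g$, while $|w|^p$ is strictly convex and has positive definite Hessian for $w\ne0$. Integration yields (10). □

Following Newman [8], we average logarithms with respect to $ds/s$. Fix a small $\eta\in(0,1)$ such that the disks $\{|t_\zeta|\le\eta\}$, $\zeta\in\partial K$, are disjoint. Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[\log(\delta L),\log\eta]$. We require that $|\chi''|\le C$, and that $\chi=1$ on this interval except within distance $1$ of its endpoints. For $u:(0,\eta)\to[0,C]$, let

$$
\langle u\rangle=\frac12\int\chi(x)\log\big(u(e^x)^2+\delta^2\big)\,dx.
$$

**Lemma 8.**

(a) *If $k\in\{1,2\}$ and $\int_0^\eta u^k\,ds\le C\delta L$, then $\langle u\rangle\le-L^2/(2k)+CL$.*

(b) *If $u\ge c$ outside a set of measure at most $C\delta L$, then $\langle u\rangle\ge-CL$.*

*Proof.* From $\log X\le X$ we obtain

$$
k\log(u+\delta)\le\log\frac\delta s+\frac s\delta(u+\delta)^k.\tag{11}
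$$

Integrate against $\chi(\log s)\,ds/s$. The first term on the right gives $-L^2/2+O(L)$, and the second gives $O(L)$. This proves (a).

In (b), the part of the exceptional set in $[\delta L,\eta]$ has measure at most $C$ with respect to $ds/s$. On it, $\frac12\log(u^2+\delta^2)\ge-L$. □

*Proof of Theorem 5.* We count the degree of $f$ by spherical area, as in the Ahlfors–Shimizu characteristic. Each band edge will account for at least $AL^2/(2N)-CL$.

*Step 1: Boundary estimates.* Lemma 7 and Theorem 2(b) give, at every edge,

$$
\int_{-\eta}^0(g^2-|f|^2)\,dt\le C\delta L,\tag{12}
$$

and

$$
\int_0^\eta\big|\tau^{*2}-|f-\phi|^2\big|\,dt\le C\delta L\quad(p=\infty),\qquad\int_0^\eta|f-f^*|^2\,dt\le C\delta L\quad(p<\infty).\tag{13}
$$

For $p=\infty$ we have used in (9) that the positive part of $|f-\phi|^2-\tau^{*2}$ is at most $C\delta L$.

*Step 2: Differential inequalities.* Write $t=e^{x+i\theta}$ and put

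$$
\sigma=\frac{|tf'(t)|^2}{\pi(1+|f|^2)^2},\qquad\rho(\theta)=\int\chi(x)\,\sigma(x,\theta)\,dx,\qquad n_\zeta=\int_{-\pi}^\pi\rho(\theta)\,d\theta.
$$

The measure $\sigma\,dx\,d\theta$ is the pullback under $f$ of normalized spherical area. Its total mass is $n$, so

$$
\sum_{\zeta\in\partial K}n_\zeta\le n.\tag{14}
$$

With $W(t)=(1+|f(t)|^2)^{1/2}$, define

$$
u_J=\frac{|g^2-ff^\sharp|}{W(t)W(\bar t)},\qquad
u_K=\begin{cases}\dfrac{|\tau^{*2}-(f-\phi)(f^\sharp-\phi^\sharp)|}{W(t)W(\bar t)},&p=\infty,\\[3mm]\dfrac{|f-f^*|}{W(t)},&p<\infty.\end{cases}
$$

For $p<\infty$, the function $u_K$ is defined on $\Sigma(-\pi-\kappa,\pi)$ by Theorem 2(d). The other functions are defined for $|t|\le\eta$ and are invariant under $t\mapsto\bar t$. All of them are bounded independently of $f$. Let

$$
m_J(\theta)=\langle u_J(\cdot\,e^{i\theta})\rangle,\qquad m_K(\theta)=\langle u_K(\cdot\,e^{i\theta})\rangle.
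$$

Write $f=P/R$ with coprime polynomials in $t$, and put $S=(|P|^2+|R|^2)^{1/2}$. Then $\Delta\log S=2\pi\sigma$, where $\Delta=\partial_x^2+\partial_\theta^2$. The function $\psi=\frac12\log(u_J^2+\delta^2)$ can be written as

$$
\psi=\tfrac12\log\big(|g^2RR^\sharp-PP^\sharp|^2+\delta^2S(t)^2S(\bar t)^2\big)-\log S(t)-\log S(\bar t).
$$

The first term is the logarithm of the norm of a nonvanishing holomorphic vector, so it is smooth and subharmonic. Moreover, $|\psi|\le L+C$, so $\int\chi''\psi\,dx=O(L)$. Since $m_J''=\int\chi\,\Delta\psi\,dx-\int\chi''\psi\,dx$, we obtain

$$
m_J''(\theta)\ge-2\pi\big(\rho(\theta)+\rho(-\theta)\big)-CL.\tag{15}
$$

For $p=\infty$, the same calculation gives (15) for $m_K$. For $p<\infty$ we use

$$
\tfrac12\log(u_K^2+\delta^2)=\tfrac12\log\big(|P-f^*R|^2+\delta^2S^2\big)-\log S
$$

and obtain

$$
m_K''(\theta)\ge-2\pi\rho(\theta)-CL,\qquad-\pi-\kappa<\theta<\pi.\tag{16}
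$$

*Step 3: The cost of accuracy on $J$.* By (12) and Lemma 8(a), $m_J(\pi)\le-L^2/2+CL$. On $(0,\eta)$ we have $g^2-|f|^2\ge c$. This holds everywhere if $p=\infty$, and by (13) it holds outside a set of measure $C\delta L$ if $p<\infty$. Hence $m_J(0)\ge-CL$.

Since $m_J$ is even, $m_J(\pi)-m_J(0)=\int_0^\pi(\pi-\theta)m_J''\,d\theta$. Thus (15) yields

$$
2\pi\int_{-\pi}^\pi(\pi-|\theta|)\,\rho(\theta)\,d\theta\ge\frac{L^2}2-CL.\tag{17}
$$

*Step 4: The cost of accuracy on $K$.* We claim that

$$
2\pi\int_{-\pi}^\pi|\theta|\,\rho(\theta)\,d\theta\ge\frac{L^2}{2q}-CL.\tag{18}
$$

By (13) and Lemma 8(a), $m_K(0)\le-L^2/(2q)+CL$. On the ray $\theta=-\pi$ we have $u_K\ge c$ wherever $|f|$ is sufficiently close to $g$. For $p=\infty$ this follows from $|\phi|+\tau^*<g$, and for $p<\infty$ it follows from Theorem 2(d). So (12) and Lemma 8(b) give $m_K(-\pi)\ge-CL$.

If $p=\infty$, then $m_K$ is even and $2\pi$-periodic. Therefore $m_K(0)-m_K(\pi)=\int_0^\pi\theta\,m_K''\,d\theta$, and (18) follows from (15) for $m_K$.

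If $p<\infty$, let $\kappa'=\kappa/2$. Let $w$ be the piecewise linear function on $[-\pi-\kappa',0]$ that vanishes at both endpoints and has its only corner at $-\pi$, with $w(-\pi)=\pi$. Since $m_K\le CL$ everywhere,

$$
\int w\,m_K''\,d\theta=\frac\pi{\kappa'}m_K(-\pi-\kappa')-\Big(1+\frac\pi{\kappa'}\Big)m_K(-\pi)+m_K(0)\le-\frac{L^2}4+CL.
$$

We have $w(\theta)=|\theta|$ on $[-\pi,0]$ and $w(\theta)\le\theta+2\pi$ on $[-\pi-\kappa',-\pi]$. Because $\rho$ is $2\pi$-periodic, $\int w\rho\,d\theta\le\int_{-\pi}^\pi|\theta|\rho\,d\theta$. Now (16) gives (18).

Adding (17) and (18), we obtain

$$
2\pi^2n_\zeta\ge\Big(1+\frac1q\Big)\frac{L^2}2-CL.
$$

Summation over the $2N$ edges and (14) finish the proof. □

*Proof of Theorem 6.* At an edge, put $\phi=\phi_0$ for $t<0$. The function $a$ in (4) is now continuous for real $t$, and (5) holds on $I$ with $a^\sharp=\bar a$. Let

$$
u=(f^*-a_0)(g_0^2-\bar a_0f^*).
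$$

Then $|u|\asymp1$ on $I$, and $\arg(ul)\to0$ as $t\to0$ outside a null set. By Lemma 3, $ul=Qe^h$ with $Q$ analytic and nonnegative on $I$. Removing the zeros of $Q$ at the edges by (6), we obtain a multiplier with $|l|\asymp e^{\operatorname{Re}h}$ near each edge.

Up to sign and an additive constant, $\operatorname{Re}h$ is the Hilbert transform of a bounded, compactly supported function that tends to zero at $0$. Split this function at $|t|=4s$. Use the $L^2$ bound for the inner part and the size of the kernel for the outer part. This shows that the mean of $|\operatorname{Re}h|$ over $[-2s,-s]$ is $o(\log(1/s))$. Hence

$$
\int\chi(x)\log|l(-e^x)|\,dx\ge-o(L^2).
$$

Let $f$ be feasible and rational of degree $n$, with $\|f-\phi\|_{L^\infty(K)}\le\tau^*+\delta L$. By (9), $\int_{-\eta}^0|l|(u_J+\delta)\,dt\le C\delta L$. We apply (11) with $k=1$ and with $|l|(u_J+\delta)$ in place of $u+\delta$. This gives $m_J(\pi)\le-L^2/2+o(L^2)$.

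Neither (15) nor the bound $m_J(0)\ge-CL$ uses analyticity of $\phi$. Thus (17) holds with $o(L^2)$ in place of $CL$. Its left side is at most $2\pi^2n_\zeta$, so

$$
n\ge(1-o(1))\frac{NL^2}{2\pi^2}.
$$

For fixed $\epsilon>0$ and large $n$, this excludes $L=(\pi+\epsilon)\sqrt{2n/N}$, and the theorem follows. □

## 4 Approximation by Rational Functions

We now show that Theorem 5 is sharp.

**Theorem 9.** *Let the data be regular. For every large $L$ there is a feasible rational function $f$ of degree at most $AL^2+CL$ with $\|f-\phi\|_{L^p(K)}\le\tau^*+C\delta L$.*

The proof has three parts.

- Lemma 10 approximates functions with bounded continuations around the band edges. The accuracy may differ on the two sides of an edge.
- Lemma 11 transfers the result to $f^*$, whose continuation may have poles.
- Lemma 12 provides a correction of degree $O(L)$, with which we restore the constraints.

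Splitting by Cauchy integrals and applying a quadrature rule with tapered nodes are established techniques; see Gopal and Trefethen [4] and Herremans, Huybrechs and Trefethen [6]. We need a weighted version, in which the ray of poles is tilted towards $K$ when $p<\infty$. Put

$$
d(z)=\operatorname{dist}(z,\partial K),\qquad\xi(z)=\frac{\delta}{d(z)+\delta}.
$$

**Lemma 10.** *Suppose that $v\in H^\infty(\mathbb D)$ continues analytically across $\partial\mathbb D\setminus\partial K$, and at each edge to a bounded holomorphic function on $\Sigma(-\pi-\kappa,3\pi)$. Then there is a rational function $V$ of degree at most $AL^2+CL$, without poles in $\overline{\mathbb D}$, such that for $z\in\mathbb D$ with $d(z)\ge C\delta$*

$$
|V-v|\le C(\delta/d)^{1/q},\qquad\text{and}\qquad|V-v|\le C\delta/d\quad\text{if }z/|z|\in J.
$$

*Here the constants may depend on $v$.*

*Proof.* Let $\alpha=\pi/(q+1)$ and $b=(1+1/q)/\pi$, so that

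$$
b\alpha=1/q,\qquad b(\pi-\alpha)=1.\tag{19}
$$

Choose a small $\eta$ such that the continuations exist for $|t|<4\eta$.

*Step 1: Splitting.* At an edge, the jump $j(s)=v(s)-v(e^{2\pi i}s)$ is bounded and holomorphic on $\Sigma(-\pi-\kappa,\pi)$. Let $\Gamma$ be the segment from $0$ to $2\eta e^{-i\alpha}$, and put

$$
v_\zeta(t)=\frac1{2\pi i}\int_\Gamma\frac{j(s)}{s-t}\,ds.
$$

Take the branch of $v$ with $-\alpha<\theta<2\pi-\alpha$. Then $v-v_\zeta$ has no jump across $\Gamma$ and grows at most logarithmically at $0$. It is therefore holomorphic near $0$. Hence $v-\sum_\zeta v_\zeta$ is holomorphic near $\overline{\mathbb D}$, and a Taylor polynomial of degree $CL$ approximates it within $\delta$. It remains to approximate each $v_\zeta$.

*Step 2: The poles.* Write $s=\delta e^{x+i(y-\alpha)}$, so that $y=0$ on $\Gamma$. For $x\ge1$ and $|y|\le11\pi/12$ define

$$
\Theta(s)=\frac b2(x+iy)^2+\lambda Le^{i\alpha}s,\qquad\omega=\frac1{1-e^{i\Theta}},\qquad\widetilde\omega=\omega-\mathbf 1_{\{y>0\}},
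$$

where $\lambda$ is a large constant. The imaginary part

$$
\operatorname{Im}\Theta=bxy+\lambda L|s|\sin y
$$

has the sign of $y$. Also, $|\widetilde\omega|\le Ce^{-|\operatorname{Im}\Theta|}$ wherever $\Theta$ stays away from $2\pi\mathbb Z$. For a suitable $\lambda$ we therefore have, when $|y|\ge\alpha/2$,

$$
|\widetilde\omega(s)|\le C(\delta/|s|)^{b|y|},\qquad\text{and}\qquad|\widetilde\omega(s)|\le C\delta\quad\text{if }|s|\ge\eta/2.\tag{20}
$$

On $\Gamma$, the function $\Theta$ is real and increasing. Choose $r_0\in[e\delta,C\delta]$ and $r_1\in[\eta,2\eta]$ with $\Theta(r_ie^{-i\alpha})\in\pi+2\pi\mathbb Z$, and let

$$
\Omega=\{r_0<|s|<r_1,\ |y|<\alpha/2\}.
$$

This region lies in the lower half-plane. On its two circular sides,

$$
|\operatorname{Re}\Theta-\Theta(r_ie^{-i\alpha})|\le C|\operatorname{Im}\Theta|.
$$

So $\Theta$ stays away from $2\pi\mathbb Z$ there, and $\widetilde\omega$ is bounded.

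The poles $s_k$ of $\omega$ in $\Omega$ are simple and lie on $\Gamma$. Their number is at most

$$
\frac{\Theta(r_1e^{-i\alpha})}{2\pi}\le\frac{bL^2}{4\pi}+CL=\frac{AL^2}{2N}+CL.
$$

We apply the residue theorem in $\Omega$ and Cauchy's theorem in $\Omega\cap\{y>0\}$. For $\operatorname{Im}t>0$ this gives

$$
\frac1{2\pi i}\int_{\Gamma\cap\Omega}\frac{j(s)}{s-t}\,ds=\sum_k\frac{c_k}{t-s_k}+\frac1{2\pi i}\int_{\partial\Omega}\frac{\widetilde\omega(s)j(s)}{s-t}\,ds,
$$

where $c_k$ is the residue of $\omega j$ at $s_k$. The sum becomes part of $V$.

*Step 3: The remainder.* Let $|t|\ge2r_0$, and note that $|t|\ge d(z)/2$. The inner circular side and $\Gamma\cap\{|s|<r_0\}$ contribute $O(\delta/|t|)$.

The outer circular side and $\Gamma\cap\{|s|>r_1\}$ lie in a fixed compact subset of the lower half-plane. Their contribution is holomorphic and uniformly bounded on a fixed neighborhood of $\overline{\mathbb D}$. We approximate it within $\delta$ by a polynomial in $z$ of degree $CL$.

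It remains to estimate the two radial sides. We deform them, keeping their endpoints fixed. Each new path follows the circle $|s|=r_0$ to a ray $\arg s=\theta_\pm$, and follows this ray outwards. It then joins the outer endpoint by a path of bounded length in $\eta/2\le|s|\le3\eta$. For the sides $y=\pm\alpha/2$ we choose

$$
\theta_+\in\Big[\frac{3\pi}8,\frac{5\pi}{12}\Big],\qquad\theta_-\in\Big[-\pi-\frac\kappa2,-\pi-\frac\kappa4\Big].
$$

Each deformation takes place between the original side and the new ray. There $\widetilde\omega j$ is holomorphic and (20) holds. The paths may depend on $t$, and we choose them so that $|s-t|\ge c|t|$ throughout.

By (19), $b|y|\ge1+c$ on both new rays. Thus (20) shows that each new path contributes $O(\delta/|t|)$. In addition, either deformation may cross the pole $s=t$.

For the side $y=-\alpha/2$, this happens at a point with $\arg s\le-\pi$. By (19) and (20), the residue is $O(\delta/|t|)$.

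For the side $y=\alpha/2$, it happens only if $|t|\le3\eta$ and $0\le\arg t\le5\pi/12$. In that case $z/|z|\in K$, and the residue is $O((\delta/|t|)^{1/q})$.

Summation over the edges proves the lemma. □

**Lemma 11.** *Let the data be regular and fix $\epsilon>0$. For large $L$ there is a rational function $f_1$ of degree at most $AL^2+CL$, without poles in $\overline{\mathbb D}$, such that*

$$
|f_1-f^*|\le C\xi^{1/q}\ \text{ on }\overline{\mathbb D}\setminus\partial K,\qquad|f_1-f^*|\le C\xi\ \text{ on }J.\tag{21}
$$

*Moreover, $|f_1|\le g_0+\epsilon$ in a neighborhood in $\overline{\mathbb D}$ of each edge. The neighborhoods and $C$ may depend on $\epsilon$, but not on $L$.*

*Proof.* Let $P_0$ be a polynomial that takes the value $a_0$ of Theorem 2(c) at each edge. Then $f^*-P_0$ is bounded away from zero near the edges and is analytic on the rest of $\overline{\mathbb D}$. It therefore has finitely many zeros there. Let $B$ be a polynomial with exactly these zeros, counted with multiplicity.

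The function $v=B/(f^*-P_0)$ satisfies $|v|\asymp1$ in $\mathbb D$ and meets the assumptions of Lemma 10. With $V$ from that lemma and a large constant $\Lambda$, put

$$
f_1(z)=(P_0+B/V)(z'),\qquad z'=(1-\Lambda\delta)z.
$$

For $z\in\overline{\mathbb D}$ we have $d(z')\ge(d(z)+\Lambda\delta)/3$. Thus $|V(z')-v(z')|\le C\Lambda^{-1/q}$, with $C$ independent of $\Lambda$. Fix $\Lambda$ so large that $|V(z')|\ge c$ and $|f_1(z)-f^*(z')|\le\epsilon/2$.

This proves the last assertion. It also proves (21) with $f^*(z')$ in place of $f^*(z)$. Finally, Cauchy's estimates for $v$ give $|f^{*\prime}|\le C/d$. Since $f^*$ is bounded, $|f^*(z')-f^*(z)|\le C\xi(z)$. □

**Lemma 12.** *Given $C_1>0$, there is a rational function $h$ of degree at most $CL$, without poles in $\overline{\mathbb D}$, such that $\operatorname{Re}h\ge0$ on $\overline{\mathbb D}$, $\operatorname{Re}h\ge C_1\xi$ on $\partial\mathbb D$, and*

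$$
d\,|h|\le C\delta L\ \text{ on }\overline{\mathbb D},\qquad\int_{\partial\mathbb D}\big(\operatorname{Re}h+|h|^2\big)\le C\delta L.
$$

*Here $C$ may depend on $C_1$.*

*Proof.* Take

$$
h=C_2\delta\Big(1+\sum_{\zeta\in\partial K}\sum_{k=0}^{\lceil L\rceil}\frac1{e^k\delta-it_\zeta}\Big)
$$

with a large constant $C_2$. All terms have nonnegative real part on $\overline{\mathbb D}$. On the circle near $\zeta$, a term with $e^k\delta\asymp|t_\zeta|+\delta$ gives the lower bound. Elsewhere the constant term gives it. Further,

$$
|h|\le C\delta+C\sum_{k\ge0}\min\{e^{-k},2\delta/d\}\le C\xi\big(1+\log(1/\xi)\big).
$$

This yields $d|h|\le C\delta L$ and $\int|h|^2\le C\delta$. Finally, $t_\zeta=i$ at $z=0$, so the mean value property gives $\int\operatorname{Re}h\le C\delta L$. □

*Proof of Theorem 9. The case $p<\infty$.* By (21), $|f_1|\le g+C\xi$ on $J$. On $K$ we have $|f_1|\le g-c+C\xi^{1/2}\le g+C\xi$. Hence $|f_1|\le g(1+C_1\xi)$ on $\partial\mathbb D$ for some $C_1$. With $h$ from Lemma 12, the function

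$$
f=\frac{f_1}{1+h}
$$

is feasible and has the required degree. Moreover,

$$
|f-f^*|^2\le C(\xi+|h|^2)\ \text{ on }\partial\mathbb D,\qquad g^2-|f|^2\le C(\xi+\operatorname{Re}h+|h|^2)\ \text{ on }J.
$$

Since $l$ is bounded and $\int\xi\le C\delta L$, the assertion follows from (10).

*The case $p=\infty$.* Now we must move $f_1$ into the appropriate disk on both sides of each edge. We use the maps $M_t$ from (4). Put

$$
k_t(w)=\frac{g^2-a^\sharp w}{g^2-aa^\sharp}.
$$

Take $f_1$ from Lemma 11 with $\epsilon$ small. In a fixed small half-disk at each edge we then have $|k_t(f_1)|\asymp1$ and $|a^\sharp M_t(f_1)/g|\le1-c$. On its diameter, (21) and $|F|\asymp1$ give

$$
|M_t(f_1)|\le|F|\,(1+C_1\xi)
$$

for some $C_1$. Take the corresponding $h$ from Lemma 12, and define in the half-disk

$$
\widetilde f=M_t^{-1}\Big(\frac{M_t(f_1)}{1+h}\Big)=f_1-\frac{h\,(f_1-a)\,k_t(f_1)}{1+h\,k_t(f_1)}.\tag{22}
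$$

On the diameter we have $|M_t(\widetilde f)|\le|F|$. This means that $|\widetilde f|\le g$ for $t<0$ and $|\widetilde f-\phi|\le\tau^*$ for $t>0$. The denominator in (22) satisfies

$$
|1+h\,k_t(f_1)|=|k_t(f_1)|\,\big|1+h+a^\sharp M_t(f_1)/g\big|\ge c\,|1+h|.\tag{23}
$$

To obtain one rational function, replace $a$ and the two coefficients of $k_t$ on the right side of (22) by fixed polynomials in $z$ that agree with them at every edge. Call the result $f_2$. It is fractional linear in $f_1$ and in $h$ separately, so

$$
\deg f_2\le\deg f_1+\deg h+C\le AL^2+CL.
$$

In the half-disks, the replacement changes the numerator and the denominator of the last fraction in (22) by $O(|t||h|)=O(\delta L)$. By (23), $f_2$ has no poles there and $f_2=\widetilde f+O(\delta L)$. On the rest of $\overline{\mathbb D}$ we have $h=O(\delta L)$. So $f_2$ has no poles there either, and $f_2=f^*+O(\delta L)$. Consequently,

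$$
|f_2|\le g+C\delta L\ \text{ on }\partial\mathbb D,\qquad|f_2-\phi|\le\tau^*+C\delta L\ \text{ on }K.
$$

For a sufficiently large constant $C_3$, the function $f=(1-C_3\delta L)f_2$ has all the required properties. □

We can now prove (1).

**Corollary 13.** *For regular data and all $n\ge1$,*

$$
\tau_n-\tau^*\asymp\sqrt n\,e^{-\sqrt{n/A}}.
$$

*Here $A=N/\pi^2$ for $p=\infty$, and $A=3N/(4\pi^2)$ for $1<p<\infty$.*

*Proof.* Let $L_\pm=\sqrt{n/A}\pm C_4$ with a large constant $C_4$. For large $n$,

$$
AL_-^2+CL_-\le n<AL_+^2-CL_+.
$$

Theorems 5 and 9 then give $L_+e^{-L_+}\le\tau_n-\tau^*\le CL_-e^{-L_-}$. Since $\tau_n$ is finite and nonincreasing, the remaining values of $n$ affect only the constants. □

## 5 Concluding Remarks

For regular data, Corollary 13 determines the filter order needed to come within $\epsilon$ of the Hardy space bound. As $\epsilon\to0$, this order is asymptotic to $\frac N{\pi^2}\log^2(1/\epsilon)$ for $p=\infty$, and to three quarters of that for every $1<p<\infty$.

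We have not treated $p=1$, or data for which the gain constraint is active on $K$. For $1<p<\infty$ we have verified regularity only for the family in Example 4. We also do not know whether the constant in Theorem 6 is best possible for continuous $\phi$. By Corollary 13, it cannot be improved by more than a factor $\sqrt2$.

## References

[1] L. Baratchart, J. Leblond, and J. R. Partington, *Hardy approximation to $L^\infty$ functions on subsets of the circle*, Constr. Approx., 12 (1996), pp. 423–435.

[2] L. Baratchart, J. Leblond, and F. Seyfert, *Constrained $L^2$-approximation by polynomials on subsets of the circle*, arXiv:1710.10808, 2017.

[3] J. B. Garnett, *Bounded analytic functions*, Academic Press, 1981.

[4] A. Gopal and L. N. Trefethen, *Solving Laplace problems with corner singularities via rational functions*, SIAM J. Numer. Anal., 57 (2019), pp. 2074–2094.

[5] H. Helson and D. Sarason, *Past and future*, Math. Scand., 21 (1967), pp. 5–16.

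[6] A. Herremans, D. Huybrechs, and L. N. Trefethen, *Resolution of singularities by rational functions*, arXiv:2302.02743, 2023.

[7] J. Neuwirth and D. J. Newman, *Positive $H^{1/2}$ functions are constants*, Proc. Amer. Math. Soc., 18 (1967), p. 958.

[8] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964), pp. 11–14.

[9] A. Schneck, *Constrained Hardy space approximation*, IWRMM Preprint 09/03, Universität Karlsruhe, 2009.

[10] A. Schneck, *Constrained Hardy space approximation II: Numerics*, IWRMM Preprint 09/04, Universität Karlsruhe, 2009.

[11] N. S. Vyacheslavov, *On the least deviations of the function $\operatorname{sign}x$ and its primitives from the rational functions in the $L_p$ metrics, $0<p\le\infty$*, Math. USSR-Sb., 32 (1977).

[12] N. S. Vyacheslavov, *Rate of approximation of piecewise-analytic functions by rational fractions in the $L_p$-metrics, $0<p\le\infty$*, Math. USSR-Sb., 36 (1980), pp. 203–212.
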